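\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Gold standard process Markovian poisoning:\\
an elementary proof of the limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit in this paper the model of Lacour and Vandekerkhove, in which a hidden
two-state Markov chain decides at each time whether a known stationary process or an
unknown i.i.d.\ sequence is observed. These authors obtain a central limit theorem for
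a minimum contrast estimator of the hidden transition, and a functional one for the
unknown distribution function. We give a short proof of both results that quotes no
limit theorem for empirical processes. A deterministic inequality reduces the first to
the central limit theorem for a bounded mixing sequence. The second needs in addition
one maximal inequality, which we derive from the covariance inequality. Strong
consistency and the risk bounds follow in a few lines. Continuity of the marginal
distribution is no longer required, and the risk bounds hold for mixing rates
$O(k^{-a})$ with $a>1$ instead of $a>4$.
\end{abstract}

\section{Introduction}

Since the work of \cite{HZ03}, it has been known that the components of a mixture can
sometimes be recovered without any parametric assumption. A much studied case is the
two-component mixture with one known component. It is estimated in \cite{BDV06} under
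a symmetry condition, while \cite{PS16} investigate what can be identified without
such a condition. Dependence in time may replace shape constraints, as shown by
\cite{GR16} for translation hidden Markov models. In \cite{V05} the mixed sources are
themselves Markov processes, which are estimated parametrically.

More recently \cite{LV26}, referred to as LV below, consider a known stationary
process (the gold standard) which a hidden Markov chain replaces from time to time by
an i.i.d.\ sequence with unknown cumulative distribution function (cdf) $F^1$. Their
main result is the asymptotic normality of a minimum contrast estimator
$\hat\theta_n$ of the transition, and of the plug-in estimator $\hat F^1_n$ of $F^1$.
The proof first obtains consistency from the regularity and uniform convergence of the
contrast. It then analyses the gradient and the Hessian of the contrast by means of
the joint weak convergence of a univariate and a bivariate empirical process, which
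rests on Theorems 7.2 and 7.3 of \cite{Rio17}. Risk bounds are treated separately,
through the strong approximation by Kiefer processes of \cite{Dh84}. We know of no
other proof of these results.

Two classical lines of work are relevant here. The first is minimum distance
estimation, developed by \cite{W57}. For a Hilbert norm such estimators are
asymptotically linear, see \cite{Bo77} and \cite{M84}, and our
Proposition~\ref{prop:det} is a finite sample version of this principle. It relies on
a reparametrization which is due to LV, up to an affine map. The second line concerns
the empirical process of a strongly mixing sequence, see \cite{SY96}, then
\cite{Rio17} for the rate $O(k^{-a})$ with $a>1$, and \cite{DKMW26} for general
function classes under geometric rates. The tightness expressed by our
Lemma~\ref{lem:max} is thus known from Rio's work. Our proof borrows from
\citet[Chapters 1, 2 and 7]{Rio17} the use of random signs to sum covariances over a
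partition, and the telescoping of a convex function of partial sums. Summing a moment
of order between 2 and 3 over dyadic cells is in the spirit of \cite{De10}.

In this paper we show that, for every sample, $\hat\theta_n-\theta^*$ is an average of
bounded variables, up to a remainder of the order of the squared $L^2$ error of the
empirical cdfs. The mean of this remainder is bounded by Fubini's theorem, so that the
asymptotic normality of $\hat\theta_n$ needs no preliminary consistency, no Hessian
and no weak convergence in a function space. For $\hat F^1_n$ only the univariate
empirical cdf has to be controlled uniformly, and we do this directly. The model is
recalled in Section~\ref{sec:model}. Section~\ref{sec:est} contains the deterministic
inequalities and the consistency result, Section~\ref{sec:an} the asymptotic
normality, and Section~\ref{sec:np} the results on $F^1$. Some remarks follow in
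Section~\ref{sec:concl}, and all the proofs are given in Section~\ref{sec:proofs}. Our
Theorems 1--4 carry the same numbers as those of LV.

\section{Gold standard process poisoning}\label{sec:model}

Let $X$, $Y^0$ and $Y^1$ be three independent, strictly stationary sequences indexed
by $i\geq1$. The first is a Markov chain on $\{0,1\}$ which jumps from 0 to 1 with
probability $\alpha^*$ and from 1 to 0 with probability $\beta^*$. The unknown
parameter $\theta^*=(\alpha^*,\beta^*)$ lies in $\Theta=[\delta,1-\delta]^2$, where
$0<\delta<1/2$. The sequences $Y^0$ and $Y^1$ take values in $E\subset\R$. The cdfs
$F^0$ of $Y^0_1$ and $G^0$ of $(Y^0_1,Y^0_2)$ are known, and $Y^1$ is i.i.d.\ with
unknown cdf $F^1$. One observes the first $n\geq2$ terms of
\[
Z_i=(1-X_i)Y^0_i+X_iY^1_i .
\]
For $\theta=(\alpha,\beta)\in\Theta$ we put $r=\alpha/(\alpha+\beta)$ and $p=1-r$,
which both lie in $[\delta,1-\delta]$. A star indicates a value at $\theta^*$. We
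write $(f\otimes g)(x,y)=f(x)g(y)$ and $\overline{f\otimes g}=f\otimes g+g\otimes f$.

\medskip
\noindent{\bf First and second order distributions.} For a function $\phi$ on $\R$,
let
\begin{align*}
F^1_\theta[\phi]&=(\phi-pF^0)/r,\\
G_\theta[\phi]&=p(1-\alpha)\,G^0+r\beta\,\overline{F^0\otimes F^1_\theta[\phi]}
+r(1-\beta)\,F^1_\theta[\phi]\otimes F^1_\theta[\phi].
\end{align*}
Denote by $F$ the cdf of $Z_1$ and by $G$ that of $(Z_1,Z_2)$. Conditioning on
$(X_1,X_2)$ gives
\begin{equation}\label{eq:model}
F=p^*F^0+r^*F^1,\qquad F^1=F^1_{\theta^*}[F],\qquad G=G_{\theta^*}[F].
\end{equation}

\section{Identifiability and parametric estimation}\label{sec:est}

Fix a probability measure $H$ on $E^2$. We denote by $\|\cdot\|_H$ the norm of
$L^2(H)$, by $\|\cdot\|_\infty$ the supremum norm (over $E^2$ or $\R$, according to
the number of variables) and by $\|\cdot\|$ the Euclidean norm. With
\[
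\hat F_n(x)=\frac1n\sum_{i=1}^n\I_{\{Z_i\le x\}},\qquad
\hat G_n(x,y)=\frac1{n-1}\sum_{i=1}^{n-1}\I_{\{Z_i\le x,\,Z_{i+1}\le y\}}
\]
and $\Delta_n(\theta)=\hat G_n-G_\theta[\hat F_n]$, the two estimators of LV are
measurable minimizers\footnote{The display defining $\Delta_n$ in Section 3 of LV has
misprinted signs. We take the definition used in their proofs.}
\[
\hat\theta_n\in\argmin_{\theta\in\Theta}\|\Delta_n(\theta)\|_H^2,\qquad
\tilde\theta_n\in\argmin_{\theta\in\Theta}\|\Delta_n(\theta)\|_\infty .
\]
Let $u=F-F^0=r^*(F^1-F^0)$, and define
\[
T=\begin{pmatrix}T_1\\T_2\end{pmatrix}
=\begin{pmatrix}G^0-F^0\otimes F^0\\u\otimes u\end{pmatrix},\qquad
w=w(\theta)=\begin{pmatrix}w_1\\w_2\end{pmatrix}
=\begin{pmatrix}1-r(1+\beta)\\(1-\beta)/r\end{pmatrix}.
\]
The identifiability condition of LV reads as follows.

\medskip
\noindent{\bf Assumption LinInd}: $T_1$ and $T_2$ are linearly independent in
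$L^2(H)$. Equivalently, the matrix $J=\iint TT^\top dH$ is invertible.

\medskip
Throughout, $C$ denotes a finite constant which may change from line to line. It
depends only on $\delta,\theta^*,G^0,F^1$, on the weight $H$ and, when that assumption
is made, on the constants in {\bf Mix} below. The same goes for the constants implied
by $O(\cdot)$.

\begin{proposition}\label{prop:alg}
For all $\theta,\theta'\in\Theta$ and every function $g$ on $\R$,
\begin{gather}
G_\theta[F^0+g]=F^0\otimes F^0+\overline{F^0\otimes g}+w_1T_1+w_2\,g\otimes g,
\label{eq:affine}\\
\|\theta-\theta'\|\le C\|w(\theta)-w(\theta')\|.\label{eq:inverse}
\end{gather}
Moreover the Jacobian matrix $Dw(\theta)$ is invertible in the interior of $\Theta$.
\end{proposition}

Taking $g=u$ gives $G-G_\theta[F]=(w^*-w)^\top T$. Under {\bf LinInd} this vanishes
only at $\theta=\theta^*$, which identifies $\theta^*$ and then $F^1$. The next
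proposition makes this quantitative. We set $f_n=\hat F_n-F$ and measure the sampling
error by
\[
e_n(x,y)=|\hat G_n(x,y)-G(x,y)|+|f_n(x)|+|f_n(y)|.
\]
The part of $\Delta_n(\theta^*)$ which is linear in the errors will turn out to be
\[
L_n=\hat G_n-G-\overline{A\otimes f_n},\qquad\text{where}\quad
A=F^0+w_2^*u=\beta^*F^0+(1-\beta^*)F^1 .
\]

\begin{proposition}\label{prop:det}
Under {\rm\bf LinInd}, the following holds for every $n\ge2$ and every sample.
\begin{enumerate}[i)]
\item $\|\hat\theta_n-\theta^*\|\le C\|e_n\|_H$ and
$\|\tilde\theta_n-\theta^*\|\le C\|e_n\|_\infty$.
\item If $\theta^*$ is interior to $\Theta$ then, with $K=Dw(\theta^*)^{-1}J^{-1}T$,
\[
\Big\|\hat\theta_n-\theta^*-\iint KL_n\,dH\Big\|\le C\|e_n\|_H^2 .
\]
\end{enumerate}
\end{proposition}

Consistency is then reduced to the ergodic theorem.

\begin{theorem}\label{th:cons}
If {\rm\bf LinInd} holds and $Y^0$ is ergodic, then $\hat\theta_n\to\theta^*$ and
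$\tilde\theta_n\to\theta^*$ almost surely.
\end{theorem}

Theorem 1 of LV mentions stationarity only, but their model (Section 2.2) takes $Y^0$
to be mixing, hence ergodic. Stationarity alone would not suffice, see
Section~\ref{sec:concl}.

\section{Asymptotic normality}\label{sec:an}

For a sequence $W$ and $k\ge0$, the strong mixing coefficient $\alpha^W(k)$ is the
supremum of $|\P(B\cap B')-\P(B)\P(B')|$ over $t\geq1$, $B\in\sigma(W_i,\,i\le t)$ and
$B'\in\sigma(W_i,\,i\ge t+k)$.

\medskip
\noindent{\bf Assumption Mix}: $\alpha^{Y^0}(k)=O(k^{-a})$ for some $a>1$.

\medskip
Let $\xi_i=\varphi(Z_i,Z_{i+1})-\bE\varphi(Z_1,Z_2)$, where $\varphi$ is the bounded
$\R^2$-valued function
\[
\varphi(z,z')=\iint K(x,y)\big(\I_{\{z\le x\}}-A(x)\big)
\big(\I_{\{z'\le y\}}-A(y)\big)\,dH(x,y).
\]

\begin{theorem}\label{th:clt}
Suppose that {\rm\bf LinInd} and {\rm\bf Mix} hold and that $\theta^*$ is interior to
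$\Theta$. Then
\begin{equation}\label{eq:linear}
\bE\Big\|\hat\theta_n-\theta^*-\frac1n\sum_{i=1}^n\xi_i\Big\|\le\frac Cn,
\end{equation}
and $\sqrt n(\hat\theta_n-\theta^*)$ converges in distribution to
$\mathcal N(0,\Sigma)$, where
\begin{equation}\label{eq:Sigma}
\Sigma=\bE(\xi_1\xi_1^\top)+\sum_{k\ge2}\bE(\xi_1\xi_k^\top+\xi_k\xi_1^\top).
\end{equation}
\end{theorem}

This is Theorem 2 of LV without the continuity of $F$. The proof uses {\bf Mix} only
through $\sum_k\alpha^{Y^0}(k)<\infty$. Formula \eqref{eq:Sigma} is compared with that
of LV in Section~\ref{sec:concl}.

\section{Nonparametric estimation}\label{sec:np}

The plug-in estimator of $F^1$ is $\hat F^1_n=F^1_{\hat\theta_n}[\hat F_n]$. Let
$\rho(\theta)=1/r=1+\beta/\alpha$, a smooth function on $\Theta$. Since
$F^1_\theta[F^0+g]=F^0+\rho(\theta)g$, we have
\begin{equation}\label{eq:plug}
\hat F^1_n-F^1=\rho(\hat\theta_n)f_n+\big(\rho(\hat\theta_n)-\rho(\theta^*)\big)u .
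\end{equation}
In view of \eqref{eq:linear} we introduce the bounded centered variables
\[
\zeta_i(x)=\rho(\theta^*)\big(\I_{\{Z_i\le x\}}-F(x)\big)
+u(x)\,\nabla\rho(\theta^*)^\top\xi_i .
\]

\begin{theorem}\label{th:fclt}
Under the assumptions of Theorem~\ref{th:clt}, $\sqrt n(\hat F^1_n-F^1)$ converges in
distribution, in the space $B(\R)$ of bounded functions with the supremum norm, to a
tight centered Gaussian process $\mathcal G$ with covariance
\[
\cov(\mathcal G(x),\mathcal G(y))=\bE[\zeta_1(x)\zeta_1(y)]
+\sum_{k\ge2}\bE[\zeta_1(x)\zeta_k(y)+\zeta_k(x)\zeta_1(y)].
\]
\end{theorem}

\begin{theorem}\label{th:risk}
Under {\rm\bf LinInd} and {\rm\bf Mix}, for all $n\ge2$,
\[
\bE\|\hat\theta_n-\theta^*\|^2\le\frac Cn\qquad\text{and}\qquad
\bE\|\hat F^1_n-F^1\|_\infty^2\le\frac Cn .
\]
\end{theorem}

By the Cauchy--Schwarz inequality, this contains the first moment bounds $C/\sqrt n$
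of Theorem 4 of LV, which are stated for $a>4$, $F$ continuous and $\theta^*$ interior.

\section{Concluding remarks}\label{sec:concl}

We close with three comments, none of which is used in the proofs.

\medskip
\noindent{\bf The covariance matrix.} The objects in Section 8.3 of LV are related to
ours by $v=(-w_1,1-w_2)$, $D^*=-Dw(\theta^*)^{-1}$, $\ddot{\mathtt d}=2J$ and
$\Psi(\mathbb F_n,\mathbb G_n)=-2\sqrt n\iint TL_n\,dH$. Their leading term
$D^*\ddot{\mathtt d}^{-1}\Psi(\mathbb F_n,\mathbb G_n)$ is therefore
$\sqrt n\iint KL_n\,dH$, and their Gaussian limit is ours. However, their Section
8.3.3 evaluates the variance of the limiting integral as the integral of the pointwise
variances. This leaves out the covariances between distinct points of $E^2$ and, by
Jensen's inequality, gives in general only an upper bound. The exact value is
\eqref{eq:Sigma}.

\medskip
\noindent{\bf Ergodicity.} Let $E=\{1,2,3\}$, let $H$ be uniform, and let
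$Y^0_i=Y^0_1$ for all $i$, with $Y^0_1$ uniform on $E$. Consider one model with
$Y^1\equiv2$ and $\theta^*=(\alpha,\beta)$, and another with $Y^1\equiv1$ and
$\theta^*=(\beta,\alpha)$, where $\alpha\ne\beta$. Both satisfy {\bf LinInd}, since as
matrices $T_1$ has rank 2 and $T_2$ has rank 1. The law of $Z$ given $Y^0_1=1$ in the
first model equals its law given $Y^0_1=2$ in the second. Hence no estimator is
consistent in both, and ergodicity cannot be dropped from Theorem~\ref{th:cons}.

\medskip
\noindent{\bf The supremum estimator.} Under {\bf Mix} and for continuous $F$, the
bivariate empirical central limit theorem used by LV \citep[Theorem 7.3]{Rio17} shows
that $\sqrt n\|e_n\|_\infty$ is bounded in probability. By
Proposition~\ref{prop:det}~i), $\tilde\theta_n$ is then $\sqrt n$-consistent too,
although its contrast is not smooth.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:alg}}

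Insert $F^1_\theta[F^0+g]=F^0+g/r$ in the definition of $G_\theta$. This gives
\[
G_\theta[F^0+g]=p(1-\alpha)G^0+r(1+\beta)F^0\otimes F^0+\overline{F^0\otimes g}
+\frac{1-\beta}{r}\,g\otimes g .
\]
As $p\alpha=r\beta$, we have $p(1-\alpha)=1-r(1+\beta)=w_1$, whence \eqref{eq:affine}.
Next, $(1-w_1)w_2=1-\beta^2$, so that
\[
\beta=\sqrt{1-(1-w_1)w_2},\qquad r=\frac{1-w_1}{1+\beta},\qquad
\alpha=\frac{r\beta}{1-r}.
\]
On $\Theta$ all these quantities are bounded, $\beta\ge\delta$ and $1-r\ge\delta$.
Hence $\beta$, $r$ and $\alpha$ are in turn Lipschitz functions of $w\in w(\Theta)$,
which is \eqref{eq:inverse}. Letting $\theta'$ tend to an interior point $\theta$ in a
direction $c$ yields $\|c\|\le C\|Dw(\theta)c\|$, so $Dw(\theta)$ is invertible. \qed

\subsection{Proof of Proposition~\ref{prop:det}}

Write \eqref{eq:affine} for $(\theta,u+f_n)$ and for $(\theta^*,u)$, and subtract.
By \eqref{eq:model} we obtain
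\begin{equation}\label{eq:key}
\Delta_n(\theta)+(w-w^*)^\top T
=L_n-(w_2-w_2^*)\,\overline{u\otimes f_n}-w_2\,f_n\otimes f_n .
\end{equation}
Both assertions are read from this identity. Note that $|A|$, $|u|$, $|f_n|$ and
$|u+f_n|$ are at most 1.

\medskip
\noindent i) The right-hand side of \eqref{eq:key} is bounded in absolute value by
$Ce_n$, uniformly in $\theta$. Put $\hat w=w(\hat\theta_n)$ and
$\epsilon=\|e_n\|_H$. Minimality and \eqref{eq:key} at $\theta^*$ give
\begin{equation}\label{eq:min}
\|\Delta_n(\hat\theta_n)\|_H\le\|\Delta_n(\theta^*)\|_H\le C\epsilon .
\end{equation}
Then \eqref{eq:key} at $\hat\theta_n$ gives $\|(\hat w-w^*)^\top T\|_H\le C\epsilon$.
Thus $\|\hat w-w^*\|\le C\epsilon$ by {\bf LinInd}, and
$\|\hat\theta_n-\theta^*\|\le C\epsilon$ by \eqref{eq:inverse}. The same lines apply to
$\tilde\theta_n$ with the norm $\|\cdot\|_\infty$, which dominates $\|\cdot\|_H$.

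\medskip
\noindent ii) The left-hand side of the claimed inequality is bounded by a constant.
If $\hat\theta_n$ lies on the boundary of $\Theta$, then i) bounds $\epsilon$ below by
a positive constant, and the claim follows. Otherwise the gradient of
$\|\Delta_n(\cdot)\|_H^2$ vanishes at $\hat\theta_n$. By \eqref{eq:affine} this
gradient is
\[
-2\,Dw(\hat\theta_n)^\top\iint\hat T\Delta_n(\hat\theta_n)\,dH,\qquad\text{where}\quad
\hat T=\big(T_1,\ (u+f_n)\otimes(u+f_n)\big)^\top,
\]
so the integral is zero. Since $\|T-\hat T\|\le e_n$ pointwise, the Cauchy--Schwarz
inequality and \eqref{eq:min} yield
\[
\iint T\Delta_n(\hat\theta_n)\,dH=\iint(T-\hat T)\Delta_n(\hat\theta_n)\,dH
=O(\epsilon^2).
\]
Now take $\theta=\hat\theta_n$ in \eqref{eq:key}, multiply by the bounded function $T$
and integrate. The last two terms of \eqref{eq:key} are bounded by
$C(\epsilon e_n+e_n^2)$, hence
\[
J(\hat w-w^*)=\iint TL_n\,dH+O(\epsilon^2).
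\]
Finally $\hat w-w^*=Dw(\theta^*)(\hat\theta_n-\theta^*)+O(\epsilon^2)$, by Taylor's
formula on the square $\Theta$ and i). \qed

\subsection{Consistency proof}\label{sec:pcons}

We first pass to uniform variables. Let $V$ be an i.i.d.\ sequence, uniform on $[0,1]$
and independent of $(X,Y^0,Y^1)$, and put $U_i=(1-V_i)F(Z_i-)+V_iF(Z_i)$. This is just
$F(Z_i)$ when $F$ is continuous. Each $U_i$ is uniform on $[0,1]$ and
$Z_i=F^{-1}(U_i)$ almost surely, $F^{-1}$ being the quantile function
\citep[Proposition 2.1]{Ru09}. So, almost surely,
\begin{equation}\label{eq:U}
Z_i\le x\iff U_i\le F(x),\qquad\text{for all } x\in\R,\ i\ge1 .
\end{equation}

The sequence $(X,Y^1,V)$ is mixing, and the product of a mixing system and an ergodic
one is ergodic \citep[Theorem 2.36]{EW11}. Hence $U$ is ergodic. By Birkhoff's theorem,
the empirical cdf of the pairs $(U_i,U_{i+1})$ converges almost surely to the cdf of
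$(U_1,U_2)$ at all rational points of $[0,1]^2$. These functions are monotone in each
variable and the limit is Lipschitz, so the convergence is uniform. Evaluating at
$(F(x),F(y))$ and $(F(x),1)$ gives $\|e_n\|_\infty\to0$ almost surely.
Theorem~\ref{th:cons} follows from Proposition~\ref{prop:det}~i). \qed

\subsection{Asymptotic normality proof}

We use three textbook facts on strong mixing.
\begin{enumerate}[(M1)]
\item If $W$ and $W'$ are independent sequences, then
$\alpha^{(W,W')}\le\alpha^W+\alpha^{W'}$ \citep[Theorem 5.2]{Br05}.
\item If $P$ is $\sigma(W_i,\,i\le t)$-measurable, $Q$ is
$\sigma(W_i,\,i\ge t+k)$-measurable and $|P|,|Q|\le1$, then
$|\cov(P,Q)|\le4\alpha^W(k)$ \citep[Theorem 17.2.1]{IL71}.
\item If $W$ is a stationary, bounded, centered real sequence with
$\sum_k\alpha^W(k)<\infty$, then $n^{-1/2}\sum_{i\le n}W_i$ converges in distribution
to the centered, possibly degenerate, normal law with variance
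$\bE W_1^2+2\sum_{k\ge2}\bE(W_1W_k)$ \citep[Theorem 18.5.4]{IL71}. The
Cram\'er--Wold device extends this to random vectors.
\end{enumerate}
The two-state chain $X$ satisfies $\alpha^X(k)\le(1-2\delta)^k$, its second eigenvalue
being $1-\alpha^*-\beta^*$. By (M1) and {\bf Mix},
\begin{equation}\label{eq:tau}
\tau_k:=4\alpha^U(k)\le C(1+k)^{-a},\qquad k\ge0 .
\end{equation}
At each point, $\hat F_n$ and $\hat G_n$ are unbiased, and by (M2) their variances are
at most $C/n$. Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\bE\|e_n\|_H^2\le C/n .
\end{equation}
Expanding the product in $\varphi$ shows that $\xi_i=\iint K\ell_i\,dH$, where
\[
\ell_i(x,y)=\I_{\{Z_i\le x,\,Z_{i+1}\le y\}}-G(x,y)
-A(y)\big(\I_{\{Z_i\le x\}}-F(x)\big)-A(x)\big(\I_{\{Z_{i+1}\le y\}}-F(y)\big).
\]
The average $n^{-1}\sum_{i\le n}\ell_i$ differs from $L_n$ only through end terms, by
at most $2/n$. Thus \eqref{eq:linear} follows from Proposition~\ref{prop:det}~ii) and
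\eqref{eq:fubini}. The sequence $\xi$ is stationary, bounded and centered, with
$\alpha^\xi(k+1)\le\alpha^U(k)$. Hence (M3) and Slutsky's lemma complete the proof of
Theorem~\ref{th:clt}. \qed

\subsection{Proof of Theorem~\ref{th:fclt}}

For $t\in[0,1]$ let $\nu_n(t)=n^{-1/2}\sum_{i\le n}(\I_{\{U_i\le t\}}-t)$, so that
$\sqrt nf_n=\nu_n\circ F$ by \eqref{eq:U}. Write $t_m=2^{-m}\lfloor2^mt\rfloor$ and
$\omega_n(m)=\sup_{t\in[0,1]}|\nu_n(t)-\nu_n(t_m)|$.

\begin{lemma}\label{lem:max}
Under \eqref{eq:tau} there is $\gamma\in(0,1)$ such that
$\bE\,\omega_n(m)^2\le C4^{-\gamma m}$ for all integers $m\ge0$ and $n\ge4^m$. In
particular, taking $m=0$, we have $\bE\|f_n\|_\infty^2\le C/n$.
\end{lemma}

\begin{proof}
Let $\kappa=(a-1)/(2a+1)\in(0,1/2)$, which satisfies $a(1-2\kappa)=1+\kappa$, and let
$\gamma=\kappa(1-1/a)/3$. For an integer $q\ge1$, put
$M(q)=\max_{1\le k\le q}|\nu_n(k/q)-\nu_n((k-1)/q)|$. We first show that
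\begin{equation}\label{eq:M}
\bE M(q)^2\le Cq^{-2\gamma}\qquad\text{whenever } q^{1-\kappa}\le2\sqrt n .
\end{equation}
Set $\chi_i^k=\I_{\{(k-1)/q<U_i\le k/q\}}-1/q$ and
$S_i^k=n^{-1/2}\sum_{l=1}^i\chi_l^k$, with $S_i^k=0$ for $i\le0$. Then
$M(q)=\max_k|S_n^k|$, and
\[
\bE\chi_i^k=0,\qquad|\chi_i^k|\le1,\qquad\sum_k|\chi_i^k|\le2,\qquad
\bE|\chi_i^k|\le2/q .
\]

\noindent{\it Telescoping.} Let $\psi$ be the convex function with
$\psi(0)=\psi'(0)=0$ and $\psi''(x)=\min(|x|,1)$. We have
\[
\psi(S_i^k)-\psi(S_{i-1}^k)\le\psi'(S_i^k)\frac{\chi_i^k}{\sqrt n},\qquad
\psi'(S_l^k)-\psi'(S_{l-1}^k)=\eta_l^k\frac{\chi_l^k}{\sqrt n},
\]
where $\eta_l^k=\int_0^1\psi''(S_{l-1}^k+s\chi_l^k/\sqrt n)\,ds$ lies in $[0,1]$ and
depends only on $U_1,\dots,U_l$. Summing both relations,
\begin{equation}\label{eq:tel}
\sum_k\bE\psi(S_n^k)\le\frac1n\sum_{1\le l\le i\le n}b_{l,i},\qquad\text{where}\quad
b_{l,i}=\sum_k\bE(\eta_l^k\chi_l^k\chi_i^k).
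\end{equation}
We bound $b_{l,i}$ in two ways.

\medskip
\noindent{\it A bound in terms of $i-l$.} Averaging over sign vectors cancels the
cross terms, so that
\[
b_{l,i}=2^{-q}\sum_{\sigma\in\{-1,1\}^q}
\cov\Big(\sum_k\sigma_k\eta_l^k\chi_l^k,\ \sum_k\sigma_k\chi_i^k\Big).
\]
Both arguments of the covariance are bounded by 2, and (M2) gives
$|b_{l,i}|\le4\tau_{i-l}$. The same argument with 1 in place of $\eta_l^k$ gives
$|\sum_k\bE(\chi_l^k\chi_i^k)|\le4\tau_{i-l}$. Therefore $\sum_k\bE(S_i^k)^2\le C$ and,
by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:S}
\sum_k\bE|S_i^k|\le C\sqrt q,\qquad i\le n .
\end{equation}

\noindent{\it A bound in terms of $q$.} Let $h=\lceil q^{1-2\kappa}\rceil$. As $\psi''$
is 1-Lipschitz, $\eta_l^k\le h/\sqrt n+\psi''(S_{l-h}^k)$. By (M2),
\[
\bE\big(\psi''(S_{l-h}^k)\,|\chi_l^k|\big)\le\tau_h+\frac2q\,\bE|S_{l-h}^k| .
\]
Summing over $k$ and using \eqref{eq:S}, we get
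\[
|b_{l,i}|\le\sum_k\bE\big(\eta_l^k|\chi_l^k|\big)
\le\frac{2h}{\sqrt n}+q\tau_h+\frac C{\sqrt q}\le Cq^{-\kappa}.
\]
For the three terms we used respectively $q^{1-\kappa}\le2\sqrt n$,
$a(1-2\kappa)=1+\kappa$ and $\kappa<1/2$.

\medskip
With these two bounds, \eqref{eq:tel} becomes
\[
\sum_k\bE\psi(S_n^k)\le C\sum_{j\ge1}\min(j^{-a},q^{-\kappa})
\le Cq^{-\kappa(1-1/a)}=Cq^{-3\gamma},
\]
as one sees by splitting the series at $j=q^{\kappa/a}$. Since
$6\psi(x)\ge\min(|x|^3,x^2)$, we have $x^2\le\lambda^2+6\psi(x)/\lambda$ for all real
$x$ and $0<\lambda\le1$. Hence
$M(q)^2\le\lambda^2+6\lambda^{-1}\sum_k\psi(S_n^k)$, and the choice
$\lambda=q^{-\gamma}$ proves \eqref{eq:M}.

\medskip
\noindent{\it Chaining.} Let $N\ge0$ be the least integer with
$2^{N(1-\kappa)}\ge\sqrt n$. Then $N\ge m$, $\sqrt n\,2^{-N}\le2^{-\kappa N}$, and
\eqref{eq:M} applies to $q=2^j$ for all $j\le N$. We have
$|\nu_n(t_j)-\nu_n(t_{j-1})|\le M(2^j)$ and, because the empirical cdf is
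nondecreasing, $|\nu_n(t)-\nu_n(t_N)|\le M(2^N)+\sqrt n\,2^{-N}$. Therefore
\[
\omega_n(m)\le2\sum_{j=m}^NM(2^j)+2^{-\kappa N},
\]
and the lemma follows from Minkowski's inequality and \eqref{eq:M}.
\end{proof}

We now prove the theorem. By the lemma, $\sqrt n\|f_n\|_\infty$ is bounded in
probability. So \eqref{eq:plug}, Theorem~\ref{th:clt} and the differentiability of
$\rho$ show that $\|\sqrt n(\hat F^1_n-F^1)-\mathcal G_n\|_\infty\to0$ in probability,
where
\[
\mathcal G_n=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i=\rho(\theta^*)\,\nu_n\circ F+R_nu,
\qquad R_n=\frac1{\sqrt n}\sum_{i=1}^n\nabla\rho(\theta^*)^\top\xi_i .
\]
By (M3), the finite-dimensional marginals of $\mathcal G_n$ converge to centered
Gaussian laws with the stated covariance. According to the usual criterion
\citep[Theorem 18.14]{vdV98}, convergence in $B(\R)$ to a tight limit then holds if,
for each $\varepsilon>0$, there is a finite partition of $\R$ such that, for large
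$n$, the largest oscillation of $\mathcal G_n$ over a cell exceeds $\varepsilon$ with
probability at most $\varepsilon$.

Partition $\R$ according to the value of $\lfloor2^mF(x)\rfloor$. On a cell, $F$ varies
by at most $2^{-m}$, and $F^0$ by at most $2^{-m}/p^*$ because of \eqref{eq:model}. The
largest oscillation of $\mathcal G_n$ is thus at most $C(\omega_n(m)+2^{-m}|R_n|)$.
Since $\bE R_n^2\le C$ by (M2), the mean of this bound is at most $C2^{-\gamma m}$ for
$n\ge4^m$. Taking $m$ large and applying Markov's inequality ends the proof. \qed

\subsection{Proof of Theorem~\ref{th:risk}}

The first bound is Proposition~\ref{prop:det}~i) combined with \eqref{eq:fubini}. As
$\rho$ is bounded and Lipschitz on $\Theta$, identity \eqref{eq:plug} gives
$\|\hat F^1_n-F^1\|_\infty\le C(\|f_n\|_\infty+\|\hat\theta_n-\theta^*\|)$. The second
bound then follows from the first and Lemma~\ref{lem:max}. None of these steps
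requires $\theta^*$ to be interior. \qed

\end{document}
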